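# Distribution-free consistency of empirical regression over unbounded families: exact conditions in the independent case

Claude

*Autonomous unpublished manuscript*

**Abstract**

For independent observations with bounded responses, the truncated least-squares regressor over a VC-subgraph family $\mathcal F$ does asymptotically as well as the best untruncated member of $\mathcal F$, uniformly over the laws of the data. We determine which families have this property, and which families allow some estimator to have it. The functions need not be bounded or integrable.

Both answers depend only on the pairs of values in $[-\infty,\infty]$ with which $\mathcal F$ shatters arbitrarily large sets. Some estimator is consistent for every response bound if and only if each such pair has an infinite entry. Truncated least squares is consistent for every response bound if and only if each such pair has two infinite entries. For a fixed response bound, we compute the exact limit of the minimax excess risk of every family.

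These results follow from nonasymptotic oracle inequalities involving two dimensions that can be finite when no truncation of $\mathcal F$ is Glivenko–Cantelli. We also obtain a strongly consistent scheme for independent, non-identically distributed sequences.

KEYWORDS: empirical regression, truncation, distribution-free estimates, shattering, oracle inequalities, consistency

MSC2020: 62G08, 62G20, 60E15, 68Q32

**Contents.** 1 Introduction. 2 One-sided concentration and shattering. 3 Applications to nonparametric regression.

## 1 Introduction

We state the question and its answer, illustrate them with two families, review related work and fix the notation.

### 1.1 Description of the problem

Let $(X_k,Y_k)_{k\ge1}$ be independent, not necessarily identically distributed, with values in $\mathbb R^d\times[-B,B]$ and regression functions $\Phi_k:\mathbb R^d\to[-B,B]$. Let $\mathcal F$ be a nonempty family of Borel functions $\mathbb R^d\to\mathbb R$. The average error and the excess error of a function $g$ are
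$$e_n(g):=\frac1n\sum_{k=1}^n\int|g-\Phi_k|^2\,\mathrm d\mathbb P_{X_k},\qquad \mathcal E_n(g):=e_n(g)-\inf_{f\in\mathcal F}e_n(f).$$

Empirical minimizers need not exist, so we fix tolerances $\eta_n>0$ tending to zero, as fast as one likes. A *least-squares regressor* is any measurable choice of $\widehat\Phi_n\in\mathcal F$ such that, almost surely,
$$L_n(\widehat\Phi_n)\le\inf_{f\in\mathcal F}L_n(f)+\eta_n,\qquad L_n(g):=\frac1n\sum_{k=1}^n|g(X_k)-Y_k|^2 .$$

Let $T_B$ denote truncation to $[-B,B]$. For exact minimizers over a family of finite VC-subgraph dimension $V_{\mathcal F}$, Barrera and Gobet [BG19] prove bounds of the form
$$\mathbb E\,e_n(T_B\widehat\Phi_n)\le\lambda\inf_{f\in\mathcal F}e_n(f)+\delta(\lambda,n)\qquad(\lambda>1),\tag{1.1}$$
where $\delta(\lambda,n)\to_n0$ does not depend on the laws. They show that the truncation can be neither removed from the left side nor inserted on the right side. They also observe that the untruncated losses need not form a Glivenko–Cantelli family.

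This asymmetry raises two questions. *Exactly which families satisfy (1.1)? For which families does some estimator satisfy it?*

Since $e_n\le4B^2$ on functions bounded by $B$, these questions ask when the quantities
$$\mathcal L_n(\mathcal F,B):=\sup_{\text{laws}}\ \sup_{\widehat\Phi_n}\big(\mathbb E\,\mathcal E_n(T_B\widehat\Phi_n)\big)_+,\qquad \mathcal M_n(\mathcal F,B):=\inf_{\widetilde\Phi_n}\ \sup_{\text{laws}}\big(\mathbb E\,\mathcal E_n(\widetilde\Phi_n)\big)_+$$
tend to zero. Here $\widetilde\Phi_n$ runs over all estimators, which we may take with values in $[-B,B]$.

**Definition 1.1.** Write $\overline{\mathbb R}=[-\infty,\infty]$. A pair $(U,V)$ of subsets of $\overline{\mathbb R}$ is *large* if, for every $N$, there are points $x_1,\dots,x_N$ and functions $f_S\in\mathcal F$, $S\subset\{1,\dots,N\}$, such that
$$f_S(x_i)\in U\ \ (i\in S),\qquad f_S(x_i)\in V\ \ (i\notin S).\tag{1.2}$$
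The *shattering spectrum* $\Sigma(\mathcal F)$ is the symmetric set of all $(u,v)\in\overline{\mathbb R}^2$, $u\ne v$, such that $(U,V)$ is large for all neighbourhoods $U$ of $u$ and $V$ of $v$.

Theorem 3.6 gives the following answer.

| Property, required for every $B>0$ | Equivalent condition on $\Sigma(\mathcal F)$ |
|---|---|
| Some estimator is consistent: $\mathcal M_n\to0$ | Every pair has an infinite entry |
| Truncated least squares is consistent: $\mathcal L_n\to0$ | Every pair has two infinite entries |
| $T_B\mathcal F$ is uniformly Glivenko–Cantelli | There is no pair |

### 1.2 Two examples separating the three cases

(i) *Square waves.* Let $f_j(x)=j\operatorname{sgn}\sin(jx)$ for $j\ge1$, with $\operatorname{sgn}0=1$. If $1,x_1/\pi,\dots,x_N/\pi$ are rationally independent, Kronecker's theorem produces every sign pattern with arbitrarily large $j$. Hence $(\infty,-\infty)\in\Sigma$.

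Only finitely many $f_j$ take a value in a given bounded set, so no pair of $\Sigma$ has a finite entry. Truncated least squares is therefore consistent, although no truncation of this family is uniformly Glivenko–Cantelli.

(ii) *Integer polynomials.* Take all functions $Q(\lfloor x_1\rfloor,\dots,\lfloor x_d\rfloor)$, where $Q$ has integer coefficients and arbitrary degree. For distinct $z_i\in\mathbb Z^d$, the polynomials $K\prod_{i\in S}|z-z_i|^2$ with $K$ large show that $(0,\infty)\in\Sigma$.

Finite entries of $\Sigma$ must be integers. Two points congruent modulo $|u-v|+1$ cannot receive distinct integer values $u$ and $v$, so $\Sigma$ has no pair of finite values. Thus truncated least squares fails, while another estimator is consistent.

### 1.3 Background results in the literature

Inequality (1.1) for i.i.d. data is [GKKW02, Theorem 11.5]. Both that proof and its extension in [BG19] rest on a uniform law of large numbers for $T_B\mathcal F$. For linear spaces and i.i.d. data, [MVZ21] obtains (1.1) with $\lambda=1$ and shows that truncated least squares can nevertheless fail with constant probability.

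For *bounded* families, finiteness of the fat-shattering dimensions characterizes both the uniform Glivenko–Cantelli property and learnability [ABCH97, BLW96]. The exact scales in such statements are studied in [BL98] and, recently, in [AMM+26, AHMW26]. For bounded VC-type families and i.i.d. data, the optimal excess risk has order $V\log(en/V)/n$ [RST17].

A very large value of a function acts in our problem somewhat like the undefined value of a partial concept [Lon01, AHHM21]. The failure of empirical minimization for learnable partial concept classes, shown in [AHHM21], is the closest precedent for example (ii).

We borrow several ideas. Definition 1.1 and Lemma 2.3 are analogues of the independence pairs of Kerr and Li [KL07], and we prove the lemma by the halving argument of [AHHM21]. The estimator of Theorem 3.3(iii) combines one-inclusion prediction [HLW94], applied level by level in the spirit of [BL98], with compression by majority votes [DMY16]. Its last step is a midpoint variant of star aggregation [Aud07, LRS15, KRV24].

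**Our contribution.** To our knowledge, the following results are new.

1. *Exact conditions.* We prove the equivalences above. For fixed $B$ we compute $\lim_n\mathcal M_n$, as well as the limit of the worst $\mathcal L_n$ over subfamilies (Theorem 3.5).
2. *Nonasymptotic estimates.* Theorem 3.1 proves (1.1) at the VC rate under a strictly weaker hypothesis. Theorem 3.3(ii) does the same for the optimal rate of [RST17]. Neither pays the additional logarithm incurred by disambiguating or compressing partial concept classes.
3. *Strong consistency.* Whenever some estimator is uniformly consistent in expectation for i.i.d. data, one estimator is almost surely consistent for every independent sequence (Theorem 3.10). This is false for truncated least squares, even in dimension one.

### 1.4 Notation and organisation of the paper

i) All families are pointwise measurable: there is a countable $\mathcal F_0\subset\mathcal F$ such that every member of $\mathcal F$ is a pointwise limit of a sequence in $\mathcal F_0$.

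ii) $R_n(g):=\frac1n\sum_k\int|g(x)-y|^2\,\mathbb P_{X_k,Y_k}(\mathrm dx,\mathrm dy)$. The difference $R_n(g)-e_n(g)$ does not depend on $g$.

iii) A *family of brackets* is a family of pairs of real functions $a_f\le b_f$ on a common set. It *shatters* $(z_i,t_i)_{i\le N}$ if for every $S\subset\{1,\dots,N\}$ some $f$ satisfies
$$a_f(z_i)\ge t_i\ \ (i\in S),\qquad b_f(z_i)<t_i\ \ (i\notin S).$$
Its *dimension* is the supremum of such $N$. When $a_f=b_f$, this is the VC-subgraph dimension.

iv) For finite $I$, a set $\mathcal H\subset\{0,1,*\}^I$ *shatters* $A\subset I$ if every element of $\{0,1\}^A$ is the restriction of a member of $\mathcal H$. Let $\operatorname{sh}(\mathcal H)$ be the number of shattered sets, which is positive exactly when $\mathcal H\neq\emptyset$. With $\mathcal H_{i,c}:=\{h\in\mathcal H:h(i)=c\}$,
$$\operatorname{sh}(\mathcal H_{i,0})+\operatorname{sh}(\mathcal H_{i,1})\le\operatorname{sh}(\mathcal H).\tag{1.3}$$
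Indeed, a set shattered by either part omits $i$ and is shattered by $\mathcal H$. If both parts shatter it, then $\mathcal H$ also shatters its union with $\{i\}$.

v) Suppose that $\mathcal H\subset\{0,1\}^n$ shatters no set of size greater than $D$. Sauer's lemma [Sau72] gives $|\mathcal H|\le\binom n{\le D}:=\sum_{j\le D}\binom nj$, which is at most $(en/D)^D$ for $1\le D\le n$. Moreover, the edges of the cube joining members of $\mathcal H$ can be oriented so that every out-degree is at most $D$ [HLW94, Hau95].

vi) Dividing functions and responses by $B$ divides all errors and tolerances by $B^2$. We therefore prove Theorems 2.2, 3.1 and 3.3 for $B=1$, and write $T=T_1$. We twice use
$$e^w\le1+w+\tfrac35w^2\qquad(w\le\tfrac12).\tag{1.4}$$

**Organisation of the paper.** Section 2 contains a concentration inequality for brackets and relates two bracket dimensions to $\Sigma(\mathcal F)$. Section 3 deduces the error bounds and the consistency theorems.

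## 2 One-sided concentration and shattering

Inequality (1.1) compares the mean of a truncated loss with the empirical mean of a larger loss. This section develops tools that make use of the gap between the two.

### 2.1 Deviations and critical scales (Theorems 2.1 and 2.2)

**Theorem 2.1.** *Let $Z_1,\dots,Z_n$ be independent, and let $0\le a_f\le b_f\le1$ be a countable family of measurable brackets of dimension at most $D$. Then*
$$\mathbb E\sup_f\prod_{k=1}^n\big(1+\mathbb E\,a_f(Z_k)-b_f(Z_k)\big)\le\binom n{\le D}.$$

For $\gamma\ge0$ we attach two dimensions to $\mathcal F$. The first, $D^{\rm ls}(B,\gamma)$, is the dimension of the brackets
$$\big[\,|T_Bf(x)-y|^2,\ |f(x)-y|^2+\gamma\,\big],\qquad (x,y)\in\mathbb R^d\times[-B,B].$$

For the second, consider the predictions $p\in[-B,B]$ such that $|p-y|^2\le|u-y|^2+\gamma$ for all $|y|\le B$. It suffices to check $y=\pm B$, so they form an interval containing $T_Bu$, with endpoints
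$$a(u)=\max\big\{-B,\ B-\sqrt{(u-B)^2+\gamma}\big\},\qquad b(u)=\min\big\{B,\ \sqrt{(u+B)^2+\gamma}-B\big\}.$$
Let $D^{\rm opt}(B,\gamma)$ be the dimension of the brackets $[a\circ f,b\circ f]$ on $\mathbb R^d$. Shattered levels $t$ lie in $(-B,B]$, and for such $t$
$$a(u)\ge t\iff (u-B)^2+\gamma\le(t-B)^2,\qquad b(u)<t\iff (u+B)^2+\gamma<(t+B)^2.\tag{2.1}$$

Finally, with $\sup\emptyset=0$, set
$$\Lambda_B:=\sup\Big\{\big(|T_Bv-y|^2-|u-y|^2\big)_+:\ (u,v)\in\Sigma(\mathcal F),\ u\in\mathbb R,\ |y|\le B\Big\},\tag{2.2}$$
$$M_B:=\sup\frac{\big(4B^2-(\alpha+\beta)^2\big)\big(4B^2-(\alpha-\beta)^2\big)}{16B^2}.\tag{2.3}$$
In (2.3), $\alpha=|u-B|$ and $\beta=|v+B|$, and the supremum is over the pairs $(u,v)\in\Sigma(\mathcal F)$ with $\alpha+\beta<2B$.

**Theorem 2.2.** *The dimension $D^{\rm ls}(B,\gamma)$ is finite for $\gamma>\Lambda_B$ and infinite for $0\le\gamma<\Lambda_B$. The dimension $D^{\rm opt}(B,\gamma)$ is finite for $\gamma>M_B$ and infinite for $0\le\gamma<M_B$.*

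### 2.2 Proof of Theorem 2.1

Let $\Theta_1,\dots,\Theta_n$ be independent and uniform on $[0,1]$, independent of the sample. For $S\subset\{1,\dots,n\}$, let $E_{f,S}$ be the event that $a_f(Z_k)\ge\Theta_k$ for $k\in S$ and $b_f(Z_k)<\Theta_k$ for $k\notin S$. Put $E_S=\bigcup_fE_{f,S}$. Expanding the product in the statement gives
$$\sum_S\prod_{k\in S}\mathbb E\,a_f(Z_k)\prod_{k\notin S}(1-b_f(Z_k))=\sum_S\mathbb P\big(E_{f,S}\mid (Z_k)_{k\notin S}\big)\le\sum_S\mathbb P\big(E_S\mid (Z_k)_{k\notin S}\big).$$
The right side does not depend on $f$. Its expectation is the expected number of sets $S$ for which $E_S$ occurs.

If this random collection of sets shatters $A$, then the brackets shatter $(Z_k,\Theta_k)_{k\in A}$, so $|A|\le D$. Sauer's lemma completes the proof. □

### 2.3 Proof of Theorem 2.2

▷ *A compactness lemma.*

**Lemma 2.3.** *If $U,V\subset\overline{\mathbb R}$ are closed and disjoint and $(U,V)$ is large, then $U\times V$ meets $\Sigma(\mathcal F)$.*

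*Proof.* We first recall the argument of [AHHM21]. Suppose that $\mathcal H\subset\{0,1,*\}^N$ shatters no set of size greater than $D$. Complete each $h\in\mathcal H$ to a binary word as follows, starting from $\mathcal K=\mathcal H$. At coordinate $i$, let $c$ maximize $\operatorname{sh}(\mathcal K_{i,c})$, with $c=0$ in a tie. Output $c$ unless $h(i)=1-c$. In that exceptional case, output $1-c$ and replace $\mathcal K$ by $\mathcal K_{i,1-c}$.

By (1.3), each exception at least halves $\operatorname{sh}(\mathcal K)$, while $h$ remains in $\mathcal K$. There are therefore at most $D\log_2(N+1)$ exceptions, and their positions determine the output. Hence at most $(N+1)^{D\log_2(N+1)}$ completions occur.

Now let $U=U_1\cup U_2$, and suppose that neither $(U_1,V)$ nor $(U_2,V)$ is large. Given (1.2), let $h^j_S(i)$ be $1$ if $f_S(x_i)\in U_j$, $0$ if $f_S(x_i)\in V$, and $*$ otherwise. The two sets of words shatter sets of size at most some $D$ independent of $N$. The indicator of $S$ is the maximum of the completions of $h_S^1$ and $h_S^2$. Thus $2^N\le(N+1)^{2D\log_2(N+1)}$, which is false for large $N$.

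So one of the pairs $(U_j,V)$ is large, and the same holds when $V$ is split. Identify $\overline{\mathbb R}$ with a compact interval and bisect repeatedly. We obtain nested large pairs of closed sets shrinking to a point of $U\times V$, which belongs to $\Sigma(\mathcal F)$. □

▷ *The dimension $D^{\rm ls}$.* If $\gamma<\Lambda_1$, choose $(u,v)\in\Sigma$, $y$ and $t$ with $|u-y|^2+\gamma<t<|Tv-y|^2$. These inequalities persist near $u$ and $v$, so the dimension is infinite.

Conversely, suppose that the dimension is infinite and that $\gamma-14\varepsilon>\Lambda_1$ for some $\varepsilon>0$. Shattered triples $(x_i,y_i,t_i)$ have $(y_i,t_i)\in[-1,1]\times[0,4]$. By the pigeonhole principle, there is a fixed $(y,t)$ in this rectangle for which arbitrarily large shattered collections satisfy $|y_i-y|\le\varepsilon$ and $|t_i-t|\le\varepsilon$. Since $|u-y_i|^2<4$ forces $|u|<3$, the closed sets
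$$U=\{u:|u-y|^2\le t-\gamma+9\varepsilon\},\qquad V=\{v\in\overline{\mathbb R}:|Tv-y|^2\ge t-5\varepsilon\}$$
form a large pair. On $U\times V$ we have $|Tv-y|^2-|u-y|^2>\Lambda_1\ge0$. The sets are therefore disjoint, and Lemma 2.3 contradicts (2.2).

▷ *The dimension $D^{\rm opt}$.* For a pair with $\alpha+\beta<2$, let $m(u,v)$ be the fraction in (2.3), and put $p=(\beta^2-\alpha^2)/4\in(-1,1)$. Direct expansion gives
$$m(u,v)=(1-p)^2-\alpha^2=(1+p)^2-\beta^2.\tag{2.4}$$
If $(u,v)\in\Sigma$ and $\gamma<m(u,v)$, then (2.1) gives $a\ge p$ near $u$ and $b<p$ near $v$. So the dimension is infinite.

Conversely, suppose that it is infinite and that $\gamma':=\gamma-4\varepsilon>M_1$. As before, we may take all levels within $\varepsilon$ of some $t\in[-1,1]$. By (2.1), the compact sets
$$U=\{u:(u-1)^2+\gamma'\le(1-t)^2\},\qquad V=\{v:(v+1)^2+\gamma'\le(1+t)^2\}$$
form a large pair. On $U\times V$ we have $\alpha+\beta<2$, and hence $u\ne v$. Moreover $m(u,v)\ge\gamma'$, by the first expression in (2.4) if $p\le t$ and by the second if $p\ge t$. Lemma 2.3 now contradicts (2.3). □

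## 3 Applications to nonparametric regression

We bound the error of truncated least squares in terms of $D^{\rm ls}$, and the minimax error in terms of $D^{\rm opt}$. We then pass to the limit.

### 3.1 An error estimate for truncated least squares (Theorem 3.1)

**Theorem 3.1.** *Let $\gamma\ge0$ and $D=D^{\rm ls}(B,\gamma)<\infty$. For every $n\ge1$ and $\lambda>1$,*
$$\mathbb E\,e_n(T_B\widehat\Phi_n)\le\lambda\Big(\inf_{f\in\mathcal F}e_n(f)+\gamma+\eta_n\Big)+\frac{16\lambda^2}{\lambda-1}\,\frac{B^2}n\log\binom n{\le D}.$$

**Remark 3.2** (Comparison with the VC dimension). With $V=V_{T_B\mathcal F}\le V_{\mathcal F}$, we have $D^{\rm ls}(B,0)\le5V$. Indeed, if $N$ triples are shattered, the subgraphs of the $2^N$ truncated witnesses have distinct traces on small perturbations of the $2N$ points $(x_i,y_i\pm\sqrt{t_i})$. Thus $2^N\le\binom{2N}{\le V}$, which forces $N\le5V$.

Theorem 3.1 therefore contains [BG19, Theorem 3.1] up to constants. For the square waves, $V=\infty$ but $D^{\rm ls}(B,0)\le\log_2(3B+1)$, because all witnesses but one must take a value in $(-3B,3B)$.

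### 3.2 Proof of Theorem 3.1

▷ *Choice of brackets.* For $f\in\mathcal F$ define
$$g_f(k,x,y)=|Tf(x)-y|^2-|\Phi_k(x)-y|^2,$$
$$\bar g_f(k,x,y)=\min\{|f(x)-y|^2+\gamma,4\}-|\Phi_k(x)-y|^2.$$
Then $-4\le g_f\le\bar g_f\le4$. Put $Z_k=(k,X_k,Y_k)$, $\tau=(\lambda-1)/(8\lambda)$ and $\psi(w)=1-\frac12e^{-\tau w}$.

The function $\psi$ is increasing and maps $[-4,4]$ into $[0,1]$. The brackets $[\psi\circ g_f,\psi\circ\bar g_f]$ have dimension at most $D$: to see this, apply $\psi^{-1}$ to the shattered levels and add $|\Phi_k(x)-y|^2$. The resulting levels are at most $4$, so the cap in $\bar g_f$ has no effect.

▷ *Estimate for one observation.* Let $\Delta=Tf(X_k)-\Phi_k(X_k)$ and $m=\mathbb E\Delta^2=\mathbb Eg_f(Z_k)\le4$. Conditioning on $X_k$ gives
$$\mathbb Eg_f(Z_k)^2=\mathbb E\big[\Delta^4+4\Delta^2\operatorname{Var}(Y_k\mid X_k)\big]\le8m.$$
By (1.4) and $1-1/\lambda=8\tau$,
$$e^{\tau m/\lambda}+\mathbb Ee^{-\tau g_f(Z_k)}\le2-8\tau^2m+\tfrac35\tau^2(4m+8m)\le2 .$$
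The arithmetic–geometric mean inequality then yields
$$\exp\Big(\frac\tau{2\lambda}\big(m-\lambda\bar g_f(Z_k)\big)\Big)\le\tfrac12e^{\tau m/\lambda}+\tfrac12e^{-\tau\bar g_f(Z_k)}\le1+\mathbb E\psi(g_f(Z_k))-\psi(\bar g_f(Z_k)).$$

▷ *Conclusion.* Multiply over $k$ and apply Theorem 2.1 to $\mathcal F_0$. By bounded convergence the supremum extends to $\mathcal F$, and we obtain
$$\mathbb E\exp\Big(\frac{(\lambda-1)n}{16\lambda^2}W_n\Big)\le\binom n{\le D},\qquad W_n:=\sup_{f\in\mathcal F}\Big\{e_n(Tf)-\frac\lambda n\sum_{k=1}^n\bar g_f(Z_k)\Big\}.\tag{3.1}$$
By the definition of $\widehat\Phi_n$, every $f\in\mathcal F$ satisfies
$$e_n(T\widehat\Phi_n)\le W_n+\lambda\Big(L_n(f)-\frac1n\sum_{k=1}^n|\Phi_k(X_k)-Y_k|^2+\gamma+\eta_n\Big).\tag{3.2}$$
Take expectations, and bound $\mathbb EW_n$ by (3.1) and Jensen's inequality. □

### 3.3 Error estimates for arbitrary estimators (Theorem 3.3)

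**Theorem 3.3.** *Let $\gamma\ge0$ and $n\ge2$.*

(i) *If $N$ is an integer with $1\le N\le D^{\rm opt}(B,\gamma)$, then every estimator satisfies $\mathbb E\,\mathcal E_n(\widetilde\Phi_n)\ge\gamma-B^2n/N$ for some i.i.d. sample.*

(ii) *If $D$ is an integer with $\max\{1,D^{\rm opt}(B,\gamma)\}\le D\le n$, there is an estimator such that, for every i.i.d. sample,*
$$\mathbb E\,\mathcal E_n(\widetilde\Phi_n)\le\gamma+16B^2\,\frac Dn\log\frac{2en}D .$$

(iii) *If $D=D^{\rm opt}(B,\gamma)<\infty$, there is an estimator such that, for every independent sample and every $s>0$,*
$$\mathbb P\Big(\mathcal E_n(\widetilde\Phi_n)>\gamma+CB^2\,\frac{(D+1)\log^2n+s}n\Big)\le e^{-s},$$
*where $C$ is a universal constant.*

**Remark 3.4** (Optimality). For families bounded by $B$, $D^{\rm opt}(B,0)=V_{\mathcal F}$. The lower bound of [RST17, Theorem 6] therefore shows that the order $D\log(en/D)/n$ in (ii) and in Theorem 3.1 cannot be improved. We do not know whether the second logarithm in (iii) is needed.

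### 3.4 Proof of Theorem 3.3

#### 3.4.1 Proof of (i)

Let $(x_i,t_i)_{i\le N}$ be shattered. The $x_i$ are distinct because $a\le b$. Draw independent signs $\sigma_i$ with means $t_i$. Given $\sigma$, let the observations be i.i.d. and uniform on the points $(x_i,\sigma_i)$.

By (2.1), some $f_\sigma\in\mathcal F$ satisfies $|f_\sigma(x_i)-\sigma_i|^2\le|t_i-\sigma_i|^2-\gamma$ for all $i$. Its risk, averaged over $\sigma$, is at most $\frac1N\sum_i(1-t_i^2)-\gamma$.

At an unobserved $x_i$, any estimator has conditional mean loss at least $1-t_i^2$. At most $n$ points are observed, so its average risk is at least $\frac1N\sum_i(1-t_i^2)-n/N$. Some $\sigma$ therefore gives the claim. □

#### 3.4.2 Preliminaries for (ii) and (iii)

Fix $J\ge1$ and the levels $t_j=-1+2j/J$, $1\le j\le J$. For $f\in\mathcal F_0$, let $h_f(x,j)$ be $1$ if $t_j\le a(f(x))$, $0$ if $t_j>b(f(x))$, and $*$ otherwise. These functions shatter at most $D$ pairs $(x,j)$.

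Call $p\in[-1,1]$ *admissible for $f$ at $x$* if $a(f(x))-2/J\le p\le b(f(x))$. The square loss is $4$-Lipschitz and at most $4$ on $[-1,1]$, so an admissible $p$ satisfies
$$|p-y|^2\le\ell_f(x,y)+\gamma+8/J\quad(|y|\le1),\qquad \ell_f(x,y):=\min\{|f(x)-y|^2,4\}.\tag{3.3}$$
Counting the levels below $a(f(x))$ and $b(f(x))$ shows that
$$-1+\frac2J\sum_j\omega_j\ \text{ is admissible whenever }\omega\in\{0,1\}^J\text{ completes }h_f(x,\cdot).\tag{3.4}$$
By bounded convergence,
$$\inf_{f\in\mathcal F_0}\frac1n\sum_k\mathbb E\,\ell_f(X_k,Y_k)\le\inf_{f\in\mathcal F}R_n(f).\tag{3.5}$$
All the constructions below are Borel, because $\mathcal F_0$ is countable and the words involved range over finite sets.

#### 3.4.3 Proof of (ii)

▷ *A sequential predictor.* Suppose that $x_1,\dots,x_{n+1}$ are known and that the responses $y_k\in[-1,1]$ are revealed in order. Let $\mathcal H$ be the set of words $(h_f(x_k,j))_{k,j}$, $f\in\mathcal F_0$. We maintain a finite measure $\nu$ on the subsets of $\mathcal H$, initially $\delta_{\mathcal H}$. At step $k$, predict
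$$p_k=-1+\frac2J\sum_{j=1}^J\frac{\int\operatorname{sh}(\mathcal K_{(k,j),1})\,\nu(\mathrm d\mathcal K)}{\int\operatorname{sh}(\mathcal K)\,\nu(\mathrm d\mathcal K)}\in[-1,1].$$
After seeing $y_k$, put $c=|y_k-p_k|/4$ and update $\nu$ linearly by
$$\delta_{\mathcal K}\longmapsto\begin{cases}(1-c(1+p_k))\,\delta_{\mathcal K}+\frac{2c}J\sum_j\delta_{\mathcal K_{(k,j),1}}&\text{if }y_k\ge p_k,\\[2pt](1-c(1-p_k))\,\delta_{\mathcal K}+\frac{2c}J\sum_j\delta_{\mathcal K_{(k,j),0}}&\text{if }y_k<p_k.\end{cases}$$
The coefficient of $\delta_{\mathcal K}$ is at least $3/4$. The integral $\int\operatorname{sh}\,\mathrm d\nu$ is unchanged in the first case, and by (1.3) it does not increase in the second.

▷ *Its cumulative loss.* Fix $f\in\mathcal F_0$, with word $h$. At step $k$, the mass $\nu\{\mathcal K:h\in\mathcal K\}$ is multiplied by $1+\frac14(p_k'-p_k)(y_k-p_k)$. Here $p_k'$ is the admissible value (3.4) obtained by filling the stars with $0$ in the first case and with $1$ in the second.

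Since $p\mapsto e^{-(p-y_k)^2/8}$ is concave on $[-1,1]$, this factor is at least $\exp\big(\frac18|p_k-y_k|^2-\frac18|p_k'-y_k|^2\big)$. The final mass is at most $\int\operatorname{sh}\,\mathrm d\nu\le\operatorname{sh}(\mathcal H)$. With (3.3), this gives
$$\sum_{k=1}^{n+1}|p_k-y_k|^2\le\sum_{k=1}^{n+1}\Big(\ell_f(x_k,y_k)+\gamma+\frac8J\Big)+8\log\binom{(n+1)J}{\le D}.\tag{3.6}$$

▷ *The estimator.* Let $g_k(x)$ be the prediction $p_k$ for the design $(X_1,\dots,X_{k-1},x,X_k,\dots,X_n)$ and the responses $Y_1,\dots,Y_{k-1}$. Let $\widetilde\Phi_n$ be the average of $g_1,\dots,g_{n+1}$.

For i.i.d. data, $\mathbb ER_n(g_k)$ is the mean loss at step $k$ of a run on $n+1$ i.i.d. observations. Take $J=\lceil n/D\rceil$, so that $(n+1)J\le4n^2/D$. Convexity, (3.5) and (3.6) give
$$\mathbb E\,\mathcal E_n(\widetilde\Phi_n)\le\gamma+\frac{8D}n+\frac{8D}n\log\frac{4en^2}{D^2}=\gamma+\frac{16D}n\log\frac{2en}D.\qquad\square$$

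#### 3.4.4 Proof of (iii)

Take $J=n$, $q=4D+1$, $r=\lfloor16\log n\rfloor+1$ and $K=qr$.

▷ *A finite dictionary.* For points $w_1,\dots,w_q$ of the form $(x,j)$, let $H(w_{1:q})$ be the set of words $(h_f(w_i))_{i\le q}$, $f\in\mathcal F_0$, that contain no star. For each possible such set, fix an orientation as in Section 1.4(v).

A *rule* consists of a position $i\le q$ and, for each other position, an index pair $(k,j)$ and a bit. To evaluate it at $w$, put $w$ in position $i$ and the points $(X_k,j)$ in the other positions. The given bits have two completions.

- If both belong to $H(w_{1:q})$, output the $i$th bit of the head of the edge joining them.
- If exactly one belongs, output its $i$th bit.
- If neither belongs, output $0$.

A *code* $c$ is a list of $r$ rules. Let $\omega_c(x,j)$ be their majority vote, with ties resolved as $0$, and put $g_c(x)=-1+\frac2n\sum_j\omega_c(x,j)$. The set of codes is deterministic and has at most $Q:=(2n)^{2K}$ elements. Each $g_c$ depends on at most $K$ design points, whose indices are specified by $c$.

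▷ *Some code is admissible on the sample.* Fix $f\in\mathcal F_0$, and let $E$ be the set of points $(X_k,j)$ at which $h_f\ne*$. We claim that some $\omega_c$ agrees with $h_f$ on $E$. We may assume that $E\neq\emptyset$.

Draw $w_1,\dots,w_q$ independently from any probability $\pi$ on $E$, and label them by $h_f$. The number of positions wrongly predicted from the others is an out-degree, so it is at most $D$. Hence some rule has $\pi$-error at most $D/q<1/4$.

By the minimax theorem, there is a distribution on rules that errs with probability at most $1/4$ at each point of $E$. Draw $r$ rules from it. By Hoeffding's inequality, their vote fails somewhere on $E$ with probability at most $n^2e^{-r/8}<1$. This proves the claim. By (3.4), some $g_{c^*}$ is admissible for $f$ at every $X_k$.

▷ *That code has small risk.* Choose $f$ within $1/n$ of the left side of (3.5), and set $L=3\log Q+\log2+s$. Let $A_c$ be the set of $x$ at which $g_c(x)$ is not admissible for $f$.

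Condition on the design points used by $c$. If $\sum_k\mathbb P_{X_k}(A_c)>L+K$, the remaining points all avoid $A_c$ with probability at most $e^{-L}$. A union bound and (3.3) show that, outside an event of probability $Qe^{-L}$,
$$R_n(g_{c^*})\le\inf_{\mathcal F}R_n+\gamma+\frac{9+4(L+K)}n.\tag{3.7}$$

▷ *Aggregation.* Write $\|\cdot\|_n$ for the empirical $L^2$ norm. Let $\widehat g$ minimize $L_n$ over the dictionary. Define $\widetilde\Phi_n$ as a minimizer of $L_n(h)+\frac12\|h-\widehat g\|_n^2$ over the midpoints $h=(\widehat g+g_c)/2$.

For any $g$ in the dictionary, comparison with $(\widehat g+g)/2$ and the parallelogram identity give
$$L_n(g)-L_n(\widetilde\Phi_n)\ge\tfrac12\|\widetilde\Phi_n-\widehat g\|_n^2+\tfrac18\|\widehat g-g\|_n^2\ge\tfrac1{10}\|\widetilde\Phi_n-g\|_n^2.\tag{3.8}$$

Fix three codes, put $h=(g_{c_1}+g_{c_2})/2$ and $g=g_{c_3}$, and condition on the at most $3K$ observations that they use. The function
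$$\xi(x,y)=|h(x)-y|^2-|g(x)-y|^2+\tfrac1{10}|h(x)-g(x)|^2$$
satisfies $\xi\ge-4$ and $|\xi|\le5|h-g|$. For each remaining index, (1.4) gives, conditionally,
$$\mathbb Ee^{-\xi(X_k,Y_k)/150}\le\exp\Big(-\tfrac1{150}\mathbb E\big[|h(X_k)-Y_k|^2-|g(X_k)-Y_k|^2\big]\Big).$$
Apply Markov's inequality to the product over these indices, and bound the contribution of each conditioned index by $8$. Outside an event of probability $Q^3e^{-L}$, all triples satisfy
$$n\big(R_n(h)-R_n(g)\big)\le\sum_{k=1}^n\xi(X_k,Y_k)+150L+24K.$$
For $h=\widetilde\Phi_n$ and $g=g_{c^*}$, the sum is nonpositive by (3.8). Together with (3.7), this gives
$$\mathcal E_n(\widetilde\Phi_n)\le\gamma+\frac{9+154L+28K}n$$
with probability at least $1-(Q+Q^3)e^{-L}\ge1-e^{-s}$. The claim follows from the values of $K$ and $L$. □

### 3.5 Consistency

#### 3.5.1 Exact limits and exact conditions (Theorems 3.5 and 3.6)

The next two theorems, proved in Section 3.6, remain true if the suprema over laws are restricted to i.i.d. samples.

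**Theorem 3.5.** *For every family $\mathcal F$ and every $B>0$,*
$$\lim_n\mathcal M_n(\mathcal F,B)=M_B,\qquad\lim_n\ \sup_{\mathcal G\subset\mathcal F}\mathcal L_n(\mathcal G,B)=\Lambda_B .$$
*The first limit is zero if and only if $|u-B|+|v+B|\ge2B$ for all $(u,v)\in\Sigma(\mathcal F)$. The second is zero if and only if every $(u,v)\in\Sigma(\mathcal F)$ with $T_Bu\ne T_Bv$ satisfies $\min\{|u|,|v|\}\ge3B$.*

**Theorem 3.6.** *For every family $\mathcal F$:*

(i) *$\mathcal M_n(\mathcal F,B)\to0$ for all $B$ if and only if $\Sigma(\mathcal F)\cap\mathbb R^2=\emptyset$.*

(ii) *$\mathcal L_n(\mathcal F,B)\to0$ for all $B$ if and only if $\Sigma(\mathcal F)\subset\{(\infty,-\infty),(-\infty,\infty)\}$.*

(iii) *$T_B\mathcal F$ is uniformly Glivenko–Cantelli for all $B$ if and only if $\Sigma(\mathcal F)=\emptyset$.*

**Remark 3.7** (Why subfamilies appear for fixed $B$). The spectrum does not determine whether $\mathcal L_n(\mathcal F,B)\to0$ for a single $B$. Let $\mathcal F$ consist of $\{\pm5B/2\}$-valued functions, with $V_{\mathcal F}=\infty$. The lower bound in Section 3.6 applies to $\mathcal F$ itself, so truncated least squares is inconsistent.

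Adding the zero function leaves the spectrum unchanged but restores consistency, since zero has uniformly smaller loss than every other member. Vapnik's notion of nontrivial consistency [Vap00] addresses the same phenomenon.

**Remark 3.8** (Convex families). For convex $\mathcal F$, the three conditions of Theorem 3.6 coincide. Suppose that $(u,v)\in\Sigma$ and $v<v'<u'<u$. Around any point of $[v',u']^N$, suitable witnesses in (1.2) meet every open orthant. By separation, their convex hull contains that point. Hence $(u',v')\in\Sigma\cap\mathbb R^2$.

#### 3.5.2 When truncation can be omitted

**Proposition 3.9.** *Assume that $0\in\mathcal F$. Then $\sup_{\rm laws}\sup_{\widehat\Phi_n}(\mathbb E\,\mathcal E_n(\widehat\Phi_n))_+\to0$ for every $B$ if and only if the condition of Theorem 3.6(ii) holds and, for every $A>0$, the members of $\mathcal F$ that take a value in $[-A,A]$ are uniformly bounded.*

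*Proof.* Assume both conditions. Once $\eta_n\le B^2$, comparison with zero gives $L_n(\widehat\Phi_n)\le2B^2$, so $\widehat\Phi_n$ takes a value in $[-3B,3B]$. Thus $\widehat\Phi_n=T_{B'}\widehat\Phi_n$ for a fixed $B'\ge B$, and Theorem 3.6(ii) applies.

Conversely, truncation decreases $e_n$, so the spectral condition is necessary. Suppose that $|f_j(x_j)|\le A$ and $|f_j(x_j')|\to\infty$. Let $Y_k=f_j(x_j)$, and let $X_k$ equal $x_j'$ with probability $1/(2n)$ and $x_j$ otherwise. With probability at least $1/2$, the function $f_j$ interpolates the sample and may be chosen as $\widehat\Phi_n$. For fixed $n$, $e_n(f_j)\to\infty$ as $j\to\infty$, while $e_n(0)\le A^2$. □

#### 3.5.3 Strong consistency (Theorem 3.10)

Part (iii) below is a counterpart of [BG19, Theorem 3.14] that requires neither identical laws nor finite VC dimension.

**Theorem 3.10.**

(i) *For every i.i.d. sequence with $|Y_k|\le B$, almost surely $\limsup_n\mathcal E_n(T_B\widehat\Phi_n)\le\Lambda_B$.*

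(ii) *There are estimators such that, for every independent sequence with $|Y_k|\le B$, almost surely $\limsup_n\mathcal E_n(\widetilde\Phi_n)\le M_B$.*

(iii) *Let $(\mathcal F_m)_m$ be families with $\Sigma(\mathcal F_m)\cap\mathbb R^2=\emptyset$. There are integers $m_n\to\infty$ and estimators such that, for every independent sequence with $(Y_k^2)_k$ uniformly integrable,*
$$\limsup_n\Big(e_n(\widetilde\Phi_n)^{1/2}-\inf_{f\in\mathcal F_{m_n}}e_n(f)^{1/2}\Big)\le0\qquad\text{almost surely.}$$

*Proof.* (i) For $\gamma>\Lambda_B$, Theorem 2.2, (3.1) and the Borel–Cantelli lemma give $\limsup_nW_n\le0$. Apply the strong law in (3.2) to each member of a minimizing sequence in $\mathcal F$. Then let $\lambda\downarrow1$ and $\gamma\downarrow\Lambda_B$ along sequences.

(ii) By Theorem 2.2, we can let $\gamma_n\downarrow M_B$ so slowly that $D^{\rm opt}(B,\gamma_n)\log^2n/n\to0$. Apply Theorem 3.3(iii) with $s=2\log n$, and then the Borel–Cantelli lemma.

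(iii) Let $D_m<\infty$ be the dimension $D^{\rm opt}(m,1/m)$ of $\mathcal F_m$. Choose $m_n\to\infty$ with $m_n^2(D_{m_n}+1)\log^2n/n\to0$. Argue as in (ii), with the family $\mathcal F_{m_n}$, the scale $\gamma=1/m_n$ and the responses $T_{m_n}Y_k$. Truncating the responses changes each $e_n(g)^{1/2}$ by at most $\sup_k\big(\mathbb E(|Y_k|-m_n)_+^2\big)^{1/2}$, which tends to zero. □

**Remark 3.11** (Part (i) fails without identical laws). The following example uses the rare-point mechanism of [MVZ21]. Let $\mathcal F=\{x\mapsto\theta x:\theta\in\mathbb R\}$ and $Y_k=B=1$. Take $X_k=1$, except that $X_{4^j}=2^jj^{1/4}$ with probability $1/j$ for $j\ge1$. Then
$$\inf_{\mathcal F}e_n\le\frac1n\sum_{4^j\le n}4^jj^{-1/2}\to0 .$$
Almost surely, infinitely many exceptional values occur. At the corresponding times $n=4^j$, the exact least-squares slope satisfies $0<\widehat\theta\le(n/\sum_kX_k^2)^{1/2}\le j^{-1/4}$. Hence $\limsup_n\mathcal E_n(T_1\widehat\Phi_n)=1$, although $\Sigma(\mathcal F)=\emptyset$.

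### 3.6 Proof of Theorems 3.5 and 3.6

▷ *The minimax limit.* For $\gamma>M_B$, integrate the bound of Theorem 3.3(iii). For $0\le\gamma<M_B$, let $N\to\infty$ in Theorem 3.3(i). Theorem 2.2 justifies both steps, and $\mathcal M_n\to M_B$ follows. The fraction in (2.3) is positive whenever $\alpha+\beta<2B$, which gives the criterion for $M_B=0$.

▷ *Upper bound for least squares.* Let $\gamma>\Lambda_B$, and let $D=D^{\rm ls}(B,\gamma)<\infty$. This number also bounds the dimension of every $\mathcal G\subset\mathcal F$. The excess error is nonpositive unless $\inf_{\mathcal G}e_n\le4B^2$, so Theorem 3.1 gives
$$\mathcal L_n(\mathcal G,B)\le4B^2(\lambda-1)+\lambda(\gamma+\eta_n)+\frac{16\lambda^2}{\lambda-1}\frac{B^2D\log(n+1)}n .$$
Let $n\to\infty$, then $\lambda\downarrow1$ and $\gamma\downarrow\Lambda_B$.

▷ *Lower bound for least squares.* Fix $n$. Let $(u,v)\in\Sigma(\mathcal F)$ and $|y|\le B$ satisfy $\rho_0:=|u-y|^2<\rho_1:=|T_Bv-y|^2$. For $0<2\varepsilon<\min\{\eta_n,\rho_1-\rho_0\}$, apply (1.2) to the disjoint neighbourhoods
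$$U=\{w:\big||w-y|^2-\rho_0\big|<\varepsilon\},\qquad V=\{w:|T_Bw-y|^2>\rho_1-\varepsilon\}.$$
Let $\mathcal G$ consist of the $2^N$ witnesses. Take $X_k$ i.i.d. and uniform on $\{x_1,\dots,x_N\}$, and $Y_k=y$.

Every member of $\mathcal G$ has empirical loss at least $\rho_0-\varepsilon$. If $S$ is the set of observed indices, then $L_n(f_S)\le\rho_0+\varepsilon$. So $f_S$ is a least-squares regressor over $\mathcal G$. On the other hand,
$$e_n(T_Bf_S)-e_n(f_{\{1,\dots,N\}})\ge(1-n/N)(\rho_1-\varepsilon)-\rho_0-\varepsilon.$$
Letting $N\to\infty$ and $\varepsilon\to0$ proves that $\sup_{\mathcal G}\mathcal L_n(\mathcal G,B)\ge\Lambda_B$ for every $n$.

If $\rho_0=0$, then $f_S$ is also a least-squares regressor over the whole of $\mathcal F$. Consequently
$$\mathcal L_n(\mathcal F,B)\ge|T_Bv-u|^2\qquad\text{for }(u,v)\in\Sigma(\mathcal F),\ |u|\le B.\tag{3.9}$$

▷ *The criterion for $\Lambda_B=0$.* A pair contributes nothing to (2.2) if $T_Bu=T_Bv$ or $|u|\ge3B$. Conversely, let $(u,v)\in\Sigma$ satisfy $T_Bu\ne T_Bv$ and $\min\{|u|,|v|\}<3B$. By symmetry, assume $|u|\le|v|$, and take $y=T_Bu$. If $|u|\le B$, the contribution is $|T_Bv-u|^2>0$. Otherwise $T_Bv=-y$, and the contribution is $4B^2-(|u|-B)^2>0$. This completes the proof of Theorem 3.5.

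▷ *Proof of Theorem 3.6.* If $v<u$ are finite and $B>\max\{|u|,|v|\}$, then $|u-B|+|v+B|<2B$. Thus (i) follows from Theorem 3.5.

In (ii), sufficiency follows from Theorem 3.5. Necessity follows from (3.9) with $B>|u|$.

For (iii) we use [ABCH97]: a bounded family is uniformly Glivenko–Cantelli if and only if all its fat-shattering dimensions are finite. Here this means that the brackets $[T_Bf,T_Bf+\gamma]$ have finite dimension for every $\gamma>0$.

A pair of $\Sigma(\mathcal F)$ violates this condition as soon as $T_Bu\ne T_Bv$, which holds for large $B$. Conversely, suppose that one of these dimensions is infinite. The pigeonhole principle places arbitrarily many shattered levels in a fixed interval $[t,t+\gamma/2]$. The disjoint closed sets $\{u:T_Bu\ge t\}$ and $\{v:T_Bv\le t-\gamma/2\}$ then form a large pair, and Lemma 2.3 gives $\Sigma(\mathcal F)\ne\emptyset$. □

## References

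[ABCH97] N. Alon, S. Ben-David, N. Cesa-Bianchi, and D. Haussler. Scale-sensitive dimensions, uniform convergence, and learnability. *Journal of the ACM*, 44(4):615–631, 1997.

[AHHM21] N. Alon, S. Hanneke, R. Holzman, and S. Moran. A theory of PAC learnability of partial concept classes. In *FOCS*, 2021.

[AHMW26] N. Alon, S. Hanneke, S. Moran, and T. Waknine. Uniform convergence at optimal rate and scale. *arXiv:2610.24336*, 2026.

[AMM+26] S. Aiyer, Y. Mansour, S. Moran, H. Shao, and T. Waknine. Scale-sensitive shattering: learnability and evaluability at optimal scale. Preprint, 2026.

[Aud07] J.-Y. Audibert. Progressive mixture rules are deviation suboptimal. In *NIPS*, 2007.

[BG19] D. Barrera and E. Gobet. Quantitative bounds for concentration-of-measure inequalities and empirical regression: the independent case. *Journal of Complexity*, 52:45–81, 2019.

[BL98] P.L. Bartlett and P.M. Long. Prediction, learning, uniform convergence, and scale-sensitive dimensions. *Journal of Computer and System Sciences*, 56(2):174–190, 1998.

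[BLW96] P.L. Bartlett, P.M. Long, and R.C. Williamson. Fat-shattering and the learnability of real-valued functions. *Journal of Computer and System Sciences*, 52(3):434–452, 1996.

[DMY16] O. David, S. Moran, and A. Yehudayoff. Supervised learning through the lens of compression. In *NIPS*, 2016.

[GKKW02] L. Györfi, M. Kohler, A. Krzyżak, and H. Walk. *A Distribution-Free Theory of Nonparametric Regression*. Springer, 2002.

[Hau95] D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *Journal of Combinatorial Theory, Series A*, 69:217–232, 1995.

[HLW94] D. Haussler, N. Littlestone, and M.K. Warmuth. Predicting $\{0,1\}$-functions on randomly drawn points. *Information and Computation*, 115(2):248–292, 1994.

[KL07] D. Kerr and H. Li. Independence in topological and $C^*$-dynamics. *Mathematische Annalen*, 338:869–926, 2007.

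[KRV24] V. Kanade, P. Rebeschini, and T. Vaškevičius. Exponential tail local Rademacher complexity risk bounds without the Bernstein condition. *Journal of Machine Learning Research*, 25, 2024.

[Lon01] P.M. Long. On agnostic learning with $\{0,*,1\}$-valued and real-valued hypotheses. In *COLT*, 2001.

[LRS15] T. Liang, A. Rakhlin, and K. Sridharan. Learning with square loss: localization through offset Rademacher complexity. In *COLT*, 2015.

[MVZ21] J. Mourtada, T. Vaškevičius, and N. Zhivotovskiy. Distribution-free robust linear regression. *Mathematical Statistics and Learning*, 4:253–292, 2021.

[RST17] A. Rakhlin, K. Sridharan, and A.B. Tsybakov. Empirical entropy, minimax regret and minimax risk. *Bernoulli*, 23(2):789–824, 2017.

[Sau72] N. Sauer. On the density of families of sets. *Journal of Combinatorial Theory, Series A*, 13:145–147, 1972.

[Vap00] V.N. Vapnik. *The Nature of Statistical Learning Theory*. Springer, second edition, 2000.
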